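\documentclass[10pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\pr}{\mathbb{P}}
\newcommand{\lt}[1]{\widetilde{#1}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mLam}{\boldsymbol{\Lambda}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vom}{\boldsymbol{\omega}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\adj}{adj}
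\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the corrected phase-type expansion\\ for queues in a Markovian environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the first-order expansion, due to Vatamidou, Adan, Vlasiou and Zwart, of the delay distribution of a stable MArP/PH/1 queue in which a fraction $\epsilon$ of the service times is redrawn from another distribution with finite mean. One elementary $L^1$ inequality replaces the perturbation analysis of roots, eigenvectors and minors. It gives an $O(\epsilon^2)$ remainder in total variation, with no condition on the roots. The original formula for the correction term then follows from the quotient rule, under the root conditions that this formula presupposes. If the new service times have a subexponential stationary-excess distribution, the relative error is $O(\epsilon)$ uniformly over the tail.
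\end{abstract}

\section{Introduction}

The delay distribution is a basic performance measure of a single server queue. When customers arrive according to a Markovian Arrival Process (MArP), its Laplace transform satisfies a matrix version of the Pollaczek--Khinchine formula \cite{Ram,APQ}. For phase-type service times the transform is rational and easy to invert. For heavy-tailed service times it is not rational, and a phase-type fit misses the tail.

Vatamidou, Adan, Vlasiou and Zwart \cite{VAVZ} address this by taking service times that are phase-type with probability $1-\epsilon$ and heavy-tailed with probability $\epsilon$. Their main result compares the delay $W_\epsilon$ with the delay $W$ for $\epsilon=0$:
\[
  \pr(W_\epsilon>t)=\pr(W>t)+\epsilon\,\Theta(t)+o(\epsilon),
\]
with an explicit correction term $\Theta$. It comes in three parts: an expansion of the transform, the inversion of its linear term, and the passage to tail probabilities \cite[Proposition~3.6, Theorem~3.7, Proposition~3.8]{VAVZ}. The difficulty is that the transform contains the unknown vector $\vu_\epsilon$ of probabilities that the system is empty. In \cite{VAVZ} this vector is reached by counting the roots of a determinant and perturbing each root and its null vector. The determinant and the adjugate are then expanded in minors, the poles in the right half-plane are cancelled, and a continuity theorem is invoked for signed measures.

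In this paper, we prove all three parts without any of these steps. We subtract the balance equations of two queues and differentiate the absolute value of the difference of their distribution functions. Because the rows of an intensity matrix sum to zero, this bounds the change in $\vu_\epsilon$ by the size of the perturbation (Lemma~\ref{l.bound}). Used twice, the bound gives the expansion in total variation (Theorem~\ref{t.expansion}). The quotient rule gives the transform of the linear term (Proposition~\ref{p.transform}). We invert it on the whole real line, where a pole in the right half-plane just means that an exponential variable is subtracted (Theorem~\ref{t.main}). From queueing theory we need only the stationary regime and its balance equation.

The expansion requires a stable base model and finite means. The particular formula for $\Theta$ in \cite{VAVZ} requires in addition that certain roots be simple and that others have positive real part, since they serve as Erlang rates. These conditions hold under the assumptions with which that formula is stated in \cite{VAVZ}. They do not hold for every queue (Remark~\ref{r.roots}), so we also give a formula that is free of them. As corollaries, we obtain the discard expansion of \cite{VAVZ} and, in the subexponential case, the $O(\epsilon)$ relative error of the replace approximation, which is mentioned there without proof.

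The closest earlier work is \cite{VAVZ} itself, which builds on the root method of Adan and Kulkarni \cite{AK}. The form of the correction term and its partial fractions are due to \cite{VAVZ}. Poisson arrivals, for which $\vu_\epsilon$ is an explicit scalar, were treated with error bounds in \cite{VAVZ13}. Extensions to Gerber--Shiu functions appear in \cite{GA,PV}; the proof in \cite{PV} expands a matrix inverse as a series but still perturbs roots and eigenvectors. Our tools are classical. Subtracting balance equations is the usual starting point for perturbing Markov chains \cite{Sch}, and multiplying by a sign is the usual route to $L^1$ contraction for transport equations \cite{Per}. Continuity bounds in terms of the $L^1$ distance between distribution functions are known for Poisson arrivals \cite{GV}. The weighted norm that we use for the tail follows the Banach algebra approach of \cite{CNW}.

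Section~\ref{s.model} describes the model. Section~\ref{s.replace} contains the main result and Section~\ref{s.discard} its discard version. We illustrate the formulas with the running example of \cite{VAVZ}, and we collect the proofs in the Appendix.

\section{Presentation of the model}\label{s.model}

Customers are served in order of arrival by one server. The environment $\{J_t\}$ is an irreducible Markov process on $\{1,\dots,N\}$ with intensity matrix $\mD=\Da+\Db$ and stationary row vector $\vpi$. The matrix $\Db\neq0$ is nonnegative and holds the rates of transitions with an arrival. The off-diagonal entries of $\Da$ are the rates of transitions without one. With $\ve$ the column vector of ones, put
\[
  \lambda=\vpi\Db\ve,\qquad \vom=\Db\ve/\lambda,\qquad
  \lambda_i=-d^{(1)}_{ii},\qquad \mLam=\diag(\lambda_1,\dots,\lambda_N).
\]
The service times are i.i.d., independent of the environment and the arrivals, with distribution
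\[
  G_\epsilon=(1-\epsilon)F_p+\epsilon F_h .
\]
Here $F_p$ is phase-type, with mean $\mu_p$ and transform $\lt F_p=q/p$ in lowest terms, where $p$ is monic and $\deg q<\deg p$. The distribution $F_h$ on $[0,\infty)$ has finite mean $\mu_h$ and is otherwise arbitrary. Throughout, $\lambda\mu_p<1$, and $\epsilon\in[0,1]$ is such that the load $\rho_\epsilon=\lambda((1-\epsilon)\mu_p+\epsilon\mu_h)$ is less than $1$. The case $\epsilon=0$ is the \emph{base model}, for which we drop the index $\epsilon$.

\subsection{Preliminaries}\label{s.prelim}

For a finite complex measure $m$ on $\mathbb R$, we write $\|m\|$ for its total variation and $\lt m(s)=\int e^{-st}m(dt)$ for its transform. The transform exists on the imaginary axis, where it determines $m$. It exists for $\Re s\ge0$ if $m$ is carried by $[0,\infty)$. Integrable functions are regarded as densities. The norm of a row vector is the sum of the norms of its entries, and that of a matrix is the largest norm of a row. These norms are submultiplicative under convolution.

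Let $E_l(y)$ be an Erlang variable with density $y^lt^{l-1}e^{-yt}/(l-1)!$, independent of everything else, and let $E(y)=E_1(y)$. We allow complex $y$ with $\Re y>0$; averaging over $E_l(y)$ then means integrating against this density, which has integral $1$. The transforms of $E_l(y)$ and $-E_l(y)$ are $(y/(y+s))^l$ and $(y/(y-s))^l$. Partial fractions therefore give the following fact.
\begin{itemize}
\item[(F)] A rational function that is finite at infinity and has no pole on the imaginary axis is the transform of a finite measure on $\mathbb R$ with exponentially decaying tails. If it has no pole in $\Re s>0$ either, this measure is carried by $[0,\infty)$.
\end{itemize}

Since $\rho_\epsilon<1$, the queue has a stationary regime \cite{Loy}. Let $V_\epsilon$ be the time-stationary workload, let $\vPhi_\epsilon$ be the row vector of the measures $\pr(V_\epsilon\in\cdot\,,J=i)$, and put $\vu_\epsilon=\vPhi_\epsilon(\{0\})$. The classical balance equation \cite{Ram,APQ} reads
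\begin{equation}\label{e.balance}
  \lt\vPhi_\epsilon(s)\big(s\mI+\Da+\lt G_\epsilon(s)\Db\big)=s\vu_\epsilon\quad(\Re s\geq0),
  \qquad \lt\vPhi_\epsilon(0)=\vpi .
\end{equation}
It says that each $e^{-sV_\epsilon}1_{\{J=i\}}$ has mean drift zero: service contributes $s(\lt\vPhi_\epsilon-\vu_\epsilon)$, and jumps contribute $\lt\vPhi_\epsilon(\Da+\lt G_\epsilon\Db)$.

Customers arrive at rate $\lambda\omega_i$ in state $i$. Hence the delay $W_\epsilon$ has law $\vPhi_\epsilon\vom$ and transform $\lt w_\epsilon=\lt\vPhi_\epsilon\vom$. We have $\vu_\epsilon\vom=\pr(W_\epsilon=0)>0$, because otherwise Lindley's recursion would never reflect and the successive delays would tend to $-\infty$. Multiplying \eqref{e.balance} by $\ve/s$, and then letting $s\downarrow0$, we also get
\begin{equation}\label{e.takacs}
  \lt\vPhi_\epsilon(s)\ve=\vu_\epsilon\ve+\lambda\lt w_\epsilon(s)\frac{1-\lt G_\epsilon(s)}{s},
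  \qquad \vu_\epsilon\ve=1-\rho_\epsilon .
\end{equation}

Let $F_p^e$ and $F_h^e$ be the stationary-excess distributions of $F_p$ and $F_h$. The function $g(t)=F_h(t)-F_p(t)$ is integrable, with
\[
  \lt g=\mu_p\lt F_p^e-\mu_h\lt F_h^e,\qquad \lt G_\epsilon(s)=\lt F_p(s)+\epsilon s\lt g(s);
\]
terms with the factor $\mu_h$ are zero if $\mu_h=0$. In terms of $\mE(s)=s\mI+\Da+\lt F_p(s)\Db$, equation \eqref{e.balance} becomes
\begin{equation}\label{e.perturbed}
  \lt\vPhi_\epsilon(s)\mE(s)=s\big(\vu_\epsilon-\epsilon\,\lt g(s)\lt\vPhi_\epsilon(s)\Db\big).
\end{equation}

\begin{remark}
In \cite{VAVZ} the workload is observed at transition epochs, which amounts to a change of basis. With $\mL=\mLam/(\vpi\mLam\ve)$, the quantities called $\lt\vPhi_\epsilon$, $\vu_\epsilon$, $\vom$ and $\mE$ there are our $\lt\vPhi_\epsilon\mL$, $\vu_\epsilon\mL$, $\mL^{-1}\vom$ and $\mL^{-1}\mE\mL$. The scalar functions and coefficients of Section~\ref{s.delay} are the same in both bases.
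\end{remark}

\paragraph{\textsl{Running example}}
For Erlang-2 interarrival times with phase rate $\nu$, we have $\lambda=\nu/2$, $\vom=(0,2)^T$ and
\[
  \Da=\begin{pmatrix}-\nu&\nu\\0&-\nu\end{pmatrix},\qquad
  \Db=\begin{pmatrix}0&0\\ \nu&0\end{pmatrix},\qquad
  \det\mE(s)=(s-\nu)^2-\nu^2\lt F_p(s).
\]
The determinant is negative at $s=\nu$, so it has a real zero $s_2>\nu$.\hfill$\blacksquare$

\section{Corrected replace approximation}\label{s.replace}

We first bound the solutions of the base equation with a forcing term. We then apply the bound to \eqref{e.perturbed} and compute the linear term of the resulting expansion.

\subsection{The base model}

\begin{lemma}\label{l.R}
The only zero of $\det\mE(s)$ on the imaginary axis is a simple zero at $0$. The function $\lt\mR(s)=s\mE(s)^{-1}$ is the transform of a matrix $\mR$ of finite measures on $\mathbb R$, and $\lt\mR(0)=\ve\vpi/(1-\lambda\mu_p)$.
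\end{lemma}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

The next lemma is the key step. It controls the unknown boundary vector without computing it.

\begin{lemma}\label{l.bound}
Let $\vx$ be a row vector of finite signed measures on $[0,\infty)$, let $\vm$ be a row vector of real integrable functions on $[0,\infty)$, and let $\vc\in\mathbb R^N$. If
\begin{equation}\label{e.forced}
  \lt\vx(s)\mE(s)=s\big(\vc+\lt\vm(s)\big)\quad(\Re s\ge0),\qquad \lt\vx(0)=0,
\end{equation}
then $\|\vc\|\le\|\vm\|$ and $\|\vx\|\le2\|\mR\|\,\|\vm\|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

\subsection{Perturbation of the base model}

Put $\kappa=\|g\|\,\|\Db\|$ and $K=2\kappa\|\mR\|$, and let $\delta_0$ be the unit mass at $0$.

\begin{theorem}\label{t.expansion}
The limit $\vz=\lim_{\epsilon\downarrow0}(\vu_\epsilon-\vu)/\epsilon$ exists. The vector measure
\begin{equation}\label{e.x}
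  \vx=\big(\vz\delta_0-g*\vPhi\Db\big)*\mR
\end{equation}
is carried by $[0,\infty)$, and for every $\epsilon\in[0,1]$ with $\rho_\epsilon<1$,
\[
  \|\vu_\epsilon-\vu-\epsilon\vz\|\le\kappa K\epsilon^2,\qquad
  \|\vPhi_\epsilon-\vPhi-\epsilon\vx\|\le K^2\epsilon^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

Let $s_2,s_3,\dots$ be the zeros of $\det\mE(s)$ in $\Re s>0$, listed with multiplicity. There are $N-1$ of them \cite{AK}, but we do not use this. Being the derivative of $\vu_\epsilon\mL$, the vector $\vz\mL$ is the vector of \cite[Lemma~3.3]{VAVZ}. It can be computed from the unperturbed roots alone.

\begin{corollary}\label{c.z}
Suppose that the $s_k$ are simple, and let $\va_k\ne0$ satisfy $\mE(s_k)\va_k=0$. Then $\vz$ is the unique real solution of
\[
  \vz\ve=\lambda(\mu_p-\mu_h),\qquad
  \vz\va_k=\lt g(s_k)\lt\vPhi(s_k)\Db\va_k\quad\text{for all }k.
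\]
\end{corollary}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

\subsection{Delay distribution of the mixture model}\label{s.delay}

The linear term in the law of $W_\epsilon$ is the signed measure $\theta=\vx\vom$. To put it in the form of \cite{VAVZ}, we treat the service time transform as a free variable $\zeta$. For a row vector $\vv$, define the polynomials
\[
  \Delta(s,\zeta)=\det\big(s\mI+\Da+\zeta\Db\big),\qquad
  n_\vv(s,\zeta)=\vv\,\adj\big(s\mI+\Da+\zeta\Db\big)\,\vom .
\]
When arguments are omitted, these polynomials and their derivatives are evaluated at $(s,\lt F_p(s))$. Thus \eqref{e.perturbed} with $\epsilon=0$ gives
\begin{equation}\label{e.w}
  \lt w\,\Delta=s\,n_\vu .
\end{equation}
Let $r$ be the highest power of $\zeta$ that occurs in $\Delta$ or in any $n_\vv$. Since $n_\vu\sim\vu\vom\,s^{N-1}$ as $s\to\infty$, the polynomial $p^rn_\vu$ has leading coefficient $\vu\vom$. By \eqref{e.w} it is divisible by $\prod_k(s-s_k)$. We define distinct numbers $y_j$ and multiplicities $r_j$ by
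\begin{equation}\label{e.factor}
  p^rn_\vu=\vu\vom\prod_k(s-s_k)\prod_{j}(s+y_j)^{r_j}.
\end{equation}
The formula of \cite{VAVZ} presupposes the following condition.
\begin{itemize}
\item[(R)] The $s_k$ are simple, and $\Re y_j>0$ for all $j$.
\end{itemize}

\begin{proposition}\label{p.transform}
Uniformly in $\Re s\ge0$, we have $\lt w_\epsilon=\lt w+\epsilon\lt\theta+O(\epsilon^2)$. Apart from finitely many $s$,
\begin{equation}\label{e.theta}
  \lt\theta=\frac{\lt w}{\vu\vom}\Big(f_\alpha+\lt g\,f_\beta-\lt g\,\lt w\,f_\gamma\Big),
\end{equation}
where the rational functions
\[
  f_\alpha=\vu\vom\,\frac{n_\vz}{n_\vu},\qquad
  f_\beta=\vu\vom\,\frac{s\,\partial_\zeta n_\vu}{n_\vu},\qquad
  f_\gamma=\vu\vom\,\frac{\partial_\zeta\Delta}{n_\vu}
\]
have finite limits $\alpha=\vz\vom$, $\beta$ and $\gamma$ at infinity. Under {\rm(R)}, there are unique coefficients with
\begin{equation}\label{e.partial}
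  f_\alpha(s)=\alpha+\sum_k\frac{\alpha_k}{s-s_k}
  +\sum_{j}\sum_{l=1}^{r_j}\alpha''_{j,l}\Big(\frac{y_j}{s+y_j}\Big)^{r_j-l+1},
\end{equation}
and likewise $\beta_k,\beta''_{j,l}$ for $f_\beta$ and $\gamma_k,\gamma''_{j,l}$ for $f_\gamma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

Let $W$, $W'$, $B^e$ and $C^e$ be independent, where $W'$ is a copy of $W$ and $B^e$, $C^e$ have distributions $F_p^e$, $F_h^e$. Define the signed measures
\begin{align*}
  P_\alpha&=\pr(W\in\cdot\,),\\
  P_\beta&=\mu_p\pr(W+B^e\in\cdot\,)-\mu_h\pr(W+C^e\in\cdot\,),\\
  P_\gamma&=\mu_p\pr(W+W'+B^e\in\cdot\,)-\mu_h\pr(W+W'+C^e\in\cdot\,).
\end{align*}
We write $P(a,b)$ for the mass that $P$ gives to the open interval $(a,b)$, averaged over the endpoints if these are random. For example, $P_\alpha(t-E_l(y),\infty)=\pr(W+E_l(y)>t)$. We can now state the main theorem.

\begin{theorem}\label{t.main}
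Let $\Theta(t)=\theta(t,\infty)$, where $\theta=\vx\vom$ and $\vx$ is given by \eqref{e.x}. For every $\epsilon\in[0,1]$ with $\rho_\epsilon<1$,
\begin{equation}\label{e.main}
  \sup_{t\ge0}\big|\pr(W_\epsilon>t)-\pr(W>t)-\epsilon\,\Theta(t)\big|\le K^2\epsilon^2\max_i\omega_i .
\end{equation}
Under {\rm(R)}, we have $\Theta=(\Theta_1+\Theta_2)/(\vu\vom)$, where
\begin{align*}
  \Theta_1(t)={}&\Big(\vz\vom-\sum_k\frac{\alpha_k}{s_k}\Big)P_\alpha(t,\infty)
   +\Big(\beta-\sum_k\frac{\beta_k}{s_k}\Big)P_\beta(t,\infty)
   -\Big(\gamma-\sum_k\frac{\gamma_k}{s_k}\Big)P_\gamma(t,\infty)\\
   &+\sum_j\sum_{l=1}^{r_j}\big(\alpha''_{j,l}P_\alpha+\beta''_{j,l}P_\beta-\gamma''_{j,l}P_\gamma\big)
     \big(t-E_{r_j-l+1}(y_j),\infty\big),\\
  \Theta_2(t)={}&\sum_k\frac1{s_k}\big(\alpha_kP_\alpha+\beta_kP_\beta-\gamma_kP_\gamma\big)\big(t,t+E(s_k)\big).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{a.proofs}.
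\end{proof}

Proposition~\ref{p.transform} gives \cite[Proposition~3.6]{VAVZ}. The formula for $\Theta$ is \cite[Theorem~3.7]{VAVZ}, and \eqref{e.main} sharpens the pointwise limit in \cite[Proposition~3.8]{VAVZ}. The next two remarks compare hypotheses and conventions.

\begin{remark}\label{r.roots}
In \cite{VAVZ} the $s_k$ are assumed simple, and the inversion theorem is stated for real roots \cite[Remark~3]{VAVZ}. These assumptions imply (R). Indeed, by \eqref{e.w}, \eqref{e.factor} and Lemma~\ref{l.R}, the points $-y_j$ in $\Re s\ge0$ are exactly the zeros of $\lt w$ there, and $\lt w(s)>0$ for real $s\geq0$.

The inequality $\Re y_j>0$ is asserted in general in \cite[Proposition~3.1]{VAVZ}, but it can fail. Take independent Erlang-$n$ service and interarrival times, the former with mean $1$ and the latter with means $\frac12,1,\frac52$ in cyclic order. As $n\to\infty$, $W$ converges in law to the delay of the deterministic queue. To see this, fix the position in the cycle and write $W=\sup_iS_i$, with $S_i$ the partial sums in Loynes' formula. Their means do not depend on $n$ and equal $-i/4+O(1)$, while $\sup_{i\geq1}|S_i-\mathbb ES_i|/i\to0$ in probability by the H\'ajek--R\'enyi inequality. The deterministic delays are $0,\frac12,\frac12$. Hence $\lt w(s)\to(1+2e^{-s/2})/3$, which vanishes at $2\log2+2\pi\mathrm i$. By Hurwitz's theorem, $\lt w$ has a zero in $\Re s>0$ for large $n$. The corresponding Erlang term is then undefined, whereas \eqref{e.x}, \eqref{e.theta} and \eqref{e.main} remain valid.
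\end{remark}

\begin{remark}
As in the proof in \cite{VAVZ}, the coefficients are the partial fraction coefficients of $f_\alpha,f_\beta,f_\gamma$, and they are unique in this sense. Identity \eqref{e.theta} alone does not determine them, since one may add $1$ to $f_\beta$ and $1/\lt w$ to $f_\gamma$. For nonreal roots we keep the complex rates. We neither use nor claim the rule in \cite[Remark~3]{VAVZ} that replaces such a rate by its real part.
\end{remark}

\paragraph{\textsl{Running example (continued)}}
Here $\Delta=(s-\nu)^2-\nu^2\zeta$ and $n_\vv=2(v_2s-\nu\vv\ve)$, so $n_\vu=2u_2(s-s_2)$. Thus $s_2$ is the only zero of $\det\mE(s)$ in $\Re s>0$, the $-y_j$ are the zeros of $p$, and (R) holds. We read off
\[
  f_\alpha=2z_2+\frac{2(z_2s_2-\nu\vz\ve)}{s-s_2},\qquad f_\beta=0,\qquad f_\gamma=-\frac{\nu^2}{s-s_2}.
\]
In particular, the double sum in $\Theta_1$ vanishes.\hfill$\blacksquare$

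\subsection{Relative error}

The \emph{corrected replace approximation} of \cite{VAVZ} is $\pr(W>t)+\epsilon\Theta(t)$. Its absolute error is bounded by \eqref{e.main}. For the relative error, recall that a distribution $H$ on $[0,\infty)$ with unbounded support is subexponential if $\overline{H*H}(t)/\overline H(t)\to2$ as $t\to\infty$, where $\overline H=1-H$.

\begin{corollary}\label{c.relative}
If $F_h^e$ is subexponential, then as $\epsilon\downarrow0$,
\[
  \sup_{t\ge0}\Big|\frac{\pr(W>t)+\epsilon\Theta(t)}{\pr(W_\epsilon>t)}-1\Big|=O(\epsilon).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

\section{Corrected discard approximation}\label{s.discard}

Discarding the heavy-tailed customers means taking $F_h=\delta_0$, a case that our assumptions allow. We write $W^\bullet_\epsilon$, $\lt w^\bullet_\epsilon$, $\vu^\bullet_\epsilon$ and $\vz^\bullet$ for the quantities of that model, and we put $f_\alpha^\bullet=\vu\vom\,n_{\vz-\vz^\bullet}/n_\vu$. The expansion of \cite[Proposition~4.5]{VAVZ} follows by subtraction.

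\begin{corollary}\label{c.discard}
For all but finitely many fixed $s$ with $\Re s\geq0$, as $\epsilon\downarrow0$,
\[
  \lt w_\epsilon=\lt w^\bullet_\epsilon+\epsilon\,\frac{\lt w^\bullet_\epsilon}{\vu^\bullet_\epsilon\vom}
  \Big(f^\bullet_\alpha-\mu_h\lt F_h^ef_\beta+\mu_h\lt F_h^e\,\lt w^\bullet_\epsilon f_\gamma\Big)+O(\epsilon^2).
\]
Under {\rm(R)}, uniformly in $t\ge0$,
\[
  \pr(W_\epsilon>t)=\pr(W^\bullet_\epsilon>t)+\frac{\epsilon}{\vu^\bullet_\epsilon\vom}
  \big(\Theta^\bullet_1(t)+\Theta^\bullet_2(t)\big)+O(\epsilon^2).
\]
Here $\Theta_i^\bullet$ is obtained from $\Theta_i$ by using the coefficients of $f^\bullet_\alpha$ for those of $f_\alpha$ (including $(\vz-\vz^\bullet)\vom$ for $\vz\vom$), deleting the terms with $B^e$, and replacing $W,W'$ by independent copies of $W^\bullet_\epsilon$.
\end{corollary}
\begin{proof}
See Appendix~\ref{a.proofs}.
\end{proof}

\section{Conclusions}

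The corrected phase-type expansion rests on two facts about the base model. The rows of $\mD$ sum to zero, which controls the probabilities of an empty system. The rational function $s\mE(s)^{-1}$ is bounded on the imaginary axis, which then controls the whole distribution. Roots are needed only to write down the correction term, and they never have to be perturbed.

\appendix
\section{Proofs}\label{a.proofs}

The first five proofs establish the main result. The corollaries, which it does not use, are proved afterwards.

\begin{proof}[Proof of Lemma~\ref{l.R}]
Let $s\ne0$ be imaginary, and write $\mE(s)=(s\mI-\mLam)+(\mLam+\Da+\lt F_p(s)\Db)$. The absolute values in row $i$ of the second matrix sum to at most $\lambda_i<|s-\lambda_i|$. So $\mE(s)$ is invertible.

The irreducible matrix $\mE(0)=\mD$ has rank $N-1$, with right null vector $\ve$ and left null vector $\vpi$. Hence $\adj\mD=a\,\ve\vpi$ for some $a\ne0$, and Jacobi's formula gives
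\[
  (\det\mE)'(0)=\tr\big(a\,\ve\vpi(\mI-\mu_p\Db)\big)=a(1-\lambda\mu_p)\neq0 .
\]
Thus $s\mE(s)^{-1}=s\adj\mE(s)/\det\mE(s)$ has the stated finite value at $0$. It is rational and tends to $\mI$ at infinity, so (F) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.bound}]
Put $\vX(t)=\vx([0,t])$ and $(\vX*F_p)(t)=\int_{[0,t]}\vX(t-y)F_p(dy)$. The function $\vX$ is bounded and right-continuous, with Laplace transform $\lt\vx(s)/s$. Dividing \eqref{e.forced} by $s^2$ and inverting, we get
\[
  \vX(t)=\vc+\int_0^t\big(\vm-\vX\Da-(\vX*F_p)\Db\big)(y)\,dy .
\]
So $\vX$ is locally absolutely continuous and $\vX(0)=\vc$. All entries of $\Da$ and $\Db$ other than the $d^{(1)}_{jj}$ are nonnegative, and $\sgn(X_j)X_jd^{(1)}_{jj}=|X_j|d^{(1)}_{jj}$. Hence, almost everywhere,
\[
  |X_j|'=\sgn(X_j)X_j'\ \ge\ -|m_j|-\sum_i|X_i|\,d^{(1)}_{ij}-\sum_i(|X_i|*F_p)\,d^{(2)}_{ij}.
\]
Integrate over $[0,t]$, use $\int_0^t|X_i|*F_p\le\int_0^t|X_i|$, and sum over $j$. Since the rows of $\mD$ sum to zero,
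\[
  \|\vX(t)\|-\|\vc\|\ \ge\ -\|\vm\|-\sum_i\Big(\int_0^t|X_i|\Big)\sum_j\big(d^{(1)}_{ij}+d^{(2)}_{ij}\big)=-\|\vm\|.
\]
As $t\to\infty$, we have $\vX(t)\to\lt\vx(0)=0$, and so $\|\vc\|\le\|\vm\|$.

On the imaginary axis, \eqref{e.forced} and Lemma~\ref{l.R} give $\lt\vx=(\vc+\lt\vm)\lt\mR$, at $s=0$ by continuity. Therefore $\vx=(\vc\delta_0+\vm)*\mR$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.expansion}]
For $\epsilon>0$, put $\vx_\epsilon=(\vPhi_\epsilon-\vPhi)/\epsilon$ and $\vz_\epsilon=(\vu_\epsilon-\vu)/\epsilon$. Subtracting from \eqref{e.perturbed} its case $\epsilon=0$, and recalling that $\lt\vPhi_\epsilon(0)=\lt\vPhi(0)=\vpi$, we obtain
\begin{equation}\label{e.quotient}
  \lt\vx_\epsilon(s)\mE(s)=s\big(\vz_\epsilon-\lt g(s)\lt\vPhi_\epsilon(s)\Db\big),\qquad \lt\vx_\epsilon(0)=0 .
\end{equation}
This is \eqref{e.forced} with $\vm=-g*\vPhi_\epsilon\Db$, whose norm is at most $\kappa$. Lemma~\ref{l.bound} gives $\|\vx_\epsilon\|\le K$, that is, $\|\vPhi_\epsilon-\vPhi\|\le K\epsilon$.

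Now subtract the equations \eqref{e.quotient} for two values $\epsilon$ and $\eta$. The new forcing term has norm at most $\kappa\|\vPhi_\epsilon-\vPhi_\eta\|\le\kappa K(\epsilon+\eta)$, so Lemma~\ref{l.bound} gives
\[
  \|\vz_\epsilon-\vz_\eta\|\le\kappa K(\epsilon+\eta),\qquad \|\vx_\epsilon-\vx_\eta\|\le K^2(\epsilon+\eta).
\]
By completeness, $\vz_\eta$ and $\vx_\eta$ converge as $\eta\downarrow0$, to a vector $\vz$ and a vector measure $\vx$ on $[0,\infty)$. Letting $\eta\downarrow0$ above and multiplying by $\epsilon$ gives both bounds. Letting $\epsilon\downarrow0$ in \eqref{e.quotient} gives
\begin{equation}\label{e.limit}
  \lt\vx(s)\mE(s)=s\big(\vz-\lt g(s)\lt\vPhi(s)\Db\big)\qquad(\Re s\geq0),
\end{equation}
and hence \eqref{e.x}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.transform}]
The expansion follows from Theorem~\ref{t.expansion}, because $|e^{-st}|\le1$ for $t\geq0$ and $\Re s\geq0$. By \eqref{e.limit} and $\lt\vPhi=s\vu\mE^{-1}$,
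\[
  \lt\theta=s\,\vz\mE^{-1}\vom-s^2\lt g\;\vu\mE^{-1}\Db\mE^{-1}\vom .
\]
The $\zeta$-derivative of $(s\mI+\Da+\zeta\Db)^{-1}$ at $\zeta=\lt F_p(s)$ is $-\mE^{-1}\Db\mE^{-1}$. Therefore
\[
  \lt\theta=\frac{s\,n_\vz}{\Delta}+s^2\lt g\;\partial_\zeta\Big(\frac{n_\vu}{\Delta}\Big)
  =\frac s\Delta\,n_\vz+\lt g\,\frac s\Delta\,s\,\partial_\zeta n_\vu
   -\lt g\,\Big(\frac s\Delta\Big)^2n_\vu\,\partial_\zeta\Delta .
\]
Substituting $s/\Delta=\lt w/n_\vu$ from \eqref{e.w} gives \eqref{e.theta}.

The numerators $n_\vz$, $s\,\partial_\zeta n_\vu$ and $\partial_\zeta\Delta$ have total degree at most $N-1$ in $(s,\zeta)$, and the coefficient of $s^{N-1}$ in $n_\vv$ is $\vv\vom$. Since $\lt F_p(s)\to0$ at infinity and $\vu\vom>0$, the limits are as stated. The numerators have degree at most $r$ in $\zeta$, so the polynomial \eqref{e.factor} is a common denominator of $f_\alpha,f_\beta,f_\gamma$. Under (R) the points $s_k$ and $-y_j$ are distinct and nonzero, and \eqref{e.partial} is the partial fraction decomposition.
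\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The bound \eqref{e.main} follows from Theorem~\ref{t.expansion}, since $W_\epsilon$ has law $\vPhi_\epsilon\vom$.

The measures $P_\alpha,P_\beta,P_\gamma$ have transforms $\lt w,\ \lt g\lt w,\ \lt g\lt w^2$. Insert the partial fractions into \eqref{e.theta}. On the imaginary axis every term is the transform of a finite measure on $\mathbb R$, so we may compute the mass of $(t,\infty)$ term by term. Let $P$ be one of the three measures. The term $\lt P(s)$ contributes $P(t,\infty)$, and the term $\lt P(s)(y/(s+y))^l$ contributes $P(t-E_l(y),\infty)$. Finally, $1/(s-s_k)$ is $-1/s_k$ times the transform of $-E(s_k)$, so the term $\lt P(s)/(s-s_k)$ contributes
\[
  -\frac1{s_k}P\big(t+E(s_k),\infty\big)=-\frac1{s_k}P(t,\infty)+\frac1{s_k}P\big(t,t+E(s_k)\big).
\]
Atoms of $P$ play no role in this identity, because $E(s_k)$ has a density. The contributions of bounded intervals add up to $\Theta_2$, and the others add up to $\Theta_1$.
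\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.z}]
The first equation is the derivative of $\vu_\epsilon\ve=1-\rho_\epsilon$. For the others, set $s=s_k$ in \eqref{e.limit} and multiply by $\va_k$.

Let $\vc$ be the difference of two real solutions. As $s_k$ is simple, the null space of $\mE(s_k)$ is spanned by $\va_k$. It contains the columns of $\adj\mE(s_k)$, so $\vc\adj\mE(s_k)=0$. Hence $\vc\lt\mR$ has no pole in $\Re s\ge0$, and by (F) the real measure $\vc\mR$ is carried by $[0,\infty)$. Also $\vc\lt\mR(0)=0$, because $\vc\ve=0$. Lemma~\ref{l.bound} with $\vm=0$ gives $\vc=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.relative}]
Let $H=F_h^e$. Subexponentiality gives $c_H=\sup_t\overline{H*H}(t)/\overline H(t)<\infty$. It also gives $\overline H(t+1)/\overline H(t)\to1$ and $e^{at}\overline H(t)\to\infty$ for each $a>0$ \cite[Lemma~1.3.5]{EKM}. Put
\[
  \|m\|_H=c_H\sup_{t\in\mathbb R}\frac{|m|(t,\infty)}{\overline H(t)}\ \geq\ \|m\| .
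\]
If the tails of $|m|$ and $|m'|$ are at most $\overline H$, then that of $|m|*|m'|$ is at most $\overline{H*H}\le c_H\overline H$. So this norm is submultiplicative. It is finite for $\mR$ by (F), and for $g$ because $|g|\le\overline F_p+\overline F_h$.

With $\mT=g*\Db\mR$, equation \eqref{e.perturbed} reads $\vPhi_\epsilon*(\mI\delta_0+\epsilon\mT)=\vu_\epsilon\mR$. For small $\epsilon$, therefore,
\[
  \vPhi_\epsilon=\vu_\epsilon\mR*\sum_{n\ge0}(-\epsilon\mT)^{*n}=\vPhi+\epsilon\vx+O(\epsilon^2)
  \quad\text{in }\|\cdot\|_H,
\]
where we used $\vu_\epsilon=\vu+\epsilon\vz+O(\epsilon^2)$, $\vu\mR=\vPhi$ and \eqref{e.x}. The absolute error at $t$ is thus at most a constant times $\epsilon^2\overline H(t)$.

On the other hand, \eqref{e.takacs} gives $\pr(V_\epsilon>t)\ge\lambda\int_t^\infty\overline G_\epsilon\ge\lambda\mu_h\epsilon\overline H(t)$. In one unit of time the workload falls by at most $1$, and the environment moves to any given state with probability at least $b=\min_{i,j}(e^{\mD})_{ij}>0$. By stationarity, and since $\sum_j\omega_j\geq\vpi\vom=1$,
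\[
  \pr(W_\epsilon>t)=\sum_j\omega_j\pr(V_\epsilon>t,J=j)\ge b\,\pr(V_\epsilon>t+1)\ge b\lambda\mu_h\epsilon\,\overline H(t+1).
\]
The ratio $\overline H(t)/\overline H(t+1)$ is bounded, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.discard}]
Apply Theorem~\ref{t.expansion} and Proposition~\ref{p.transform} to $F_h$ and to $\delta_0$, and subtract. The two models share the base model, and their functions $\lt g$ differ by $-\mu_h\lt F_h^e$. Since \eqref{e.theta} is linear in $(\vz,\lt g)$,
\[
  \lt w_\epsilon-\lt w_\epsilon^\bullet
  =\epsilon\,\frac{\lt w}{\vu\vom}\Big(f^\bullet_\alpha-\mu_h\lt F_h^ef_\beta+\mu_h\lt F_h^e\,\lt wf_\gamma\Big)+O(\epsilon^2),
\]
where the remainder is the transform of a measure of total variation $O(\epsilon^2)$. By Theorem~\ref{t.expansion}, $\vu^\bullet_\epsilon=\vu+O(\epsilon)$, and the laws of $W^\bullet_\epsilon$ and $W$ differ by $O(\epsilon)$ in total variation. Replacing $\vu$ and $\lt w$ by $\vu^\bullet_\epsilon$ and $\lt w^\bullet_\epsilon$ therefore costs $O(\epsilon^2)$ at each fixed $s$ that is not a pole. Under (R), the functions $f^\bullet_\alpha,f_\beta,f_\gamma$ are transforms of fixed finite measures, so the cost is also $O(\epsilon^2)$ in total variation. The mass of $(t,\infty)$ is now computed as in the proof of Theorem~\ref{t.main}.
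\end{proof}

\end{document}
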